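# Statistical and Computational Limits of Inference in Ultrahigh Dimensional Partially Linear Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the linear coefficient of a sparse partially linear single-index model can be estimated and tested, with and without a limit on computation. No model is imposed on the regression of the linear covariates on the index covariates. Put $\delta=(s\log p/n)^{1/2}$. We first show that the minimax rate is $n^{-1/2}+\delta^2$, and that a $\chi^2$ test with root-$n$ power exists whenever $s\log p=o(\sqrt n)$. This requires no minimum signal, no identification of the index and no continuity of the link. We then consider increasing links with slope of order $\kappa$ and Hölder smoothness $\gamma\in[1,2]$ with constant $L$. Their best polynomial-time rate is
$$n^{-1/2}+\delta^2+\min\{\delta,\,L(\delta/\kappa)^\gamma\}.$$
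An estimator attains this rate without elliptical symmetry. The matching lower bound holds up to a factor $n^{o(1)}$ for all polynomial-time procedures under a standard lattice assumption. It holds unconditionally, up to a factor $\log n$, for statistical query and low-degree procedures. Thus root-$n$ inference can be possible but intractable even though the index is estimated at its optimal rate in polynomial time.

## 1 Introduction

Inference in high dimensional regression usually has two stages. The nuisance parameter is estimated with an error of order $\delta=(s\log p/n)^{1/2}$, where $s$ is its sparsity. A correction then reduces the resulting bias to order $\delta^2$ (Zhang and Zhang, 2014; van de Geer et al., 2014). In the linear model both stages are convex programs, and the correction needs no sparse model for the covariate of interest (Javanmard and Montanari, 2014). The resulting rate $n^{-1/2}+\delta^2$ is optimal (Cai and Guo, 2017). We ask whether this remains true when the nuisance contains an unknown link.

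Let $Y$ be a response, and let $X\in\mathbb R^p$ and $Z\in\mathbb R^q$ be covariates, with $q$ fixed. The partially linear single-index model (Carroll et al., 1997; Liang et al., 2010) is
$$Y=\eta(\alpha^\top X)+\beta^\top Z+\epsilon,\qquad E(\epsilon\mid X,Z)=0,\quad E(\epsilon^2\mid X,Z)=\sigma^2. \tag{1.1}$$
The link $\eta$ is unknown, and $\alpha$ is a unit vector with at most $s$ nonzero entries. The hypothesis of interest is $H_{01}:\beta=0$.

Cui, Guo and Zhang (2024) proved that an $F$-type statistic for $H_{01}$ has a $\chi^2$ limit when $p$ grows exponentially. They assume a minimum signal for $\alpha$, $s=o(n^{1/3})$, a well-conditioned information matrix, a bounded $\eta''$ and a Lipschitz regression of $Z$ on the index. Their theory concerns a local minimizer of a nonconvex criterion. Their Remark 1 leaves open inference without the minimum signal, and suggests a route that needs a sparse model for $Z$. Eftekhari, Banerjee and Ritov (2021) obtained computable inference on $\alpha$ for elliptical designs. Hu and Simchi-Levi (2026) studied minimax risk in partially linear models with general nuisance classes. These works do not say which assumptions are needed for a good test to exist and which are needed to compute one.

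We give three results.

1. Root-$n$ inference is possible for $s\log p=o(\sqrt n)$ under any design for $X$ and any link of bounded variation, provided $Z$ retains some variance given $X$.
2. For increasing links, a polynomial-time estimator has one additional bias term, $B_n=\min\{\delta,L(\delta/\kappa)^\gamma\}$.
3. Efficient procedures cannot remove this term. This is our main result.

If the link is merely Lipschitz, or if it is smooth but its slope is small enough, then $B_n\asymp\delta$. In these cases essentially no bias correction can be computed, although exhaustive search reduces the bias to $\delta^2$.

Known computational gaps for single-index models concern links for which finding the index is hard (Song, Zadik and Bruna, 2021; Damian et al., 2024; Chen et al., 2026). Our links are increasing, so the responses reveal the index at the usual rate, and the lower bound must survive this information. Computational barriers to inference have also been found for general linear functionals in sparse regression (Xie and Huang, 2026) and for robust confidence sets (Diakonikolas et al., 2026). Here the target is one coefficient of a correctly specified model, and the barrier disappears if the link is known to be linear.

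Several ingredients are borrowed. Balancing weights follow Javanmard and Montanari (2014), Athey, Imbens and Wager (2018) and Hirshberg and Wager (2021). Theorem 1 applies their idea to a nonconvex class. Differencing neighbours follows Yatchew (1997). Our index iteration is related to those of Kalai and Sastry (2009) and Dai et al. (2022), with the enlarged thresholding of Jain, Tewari and Kar (2014). Hidden periodic structure is used for hardness by Song et al. (2021) and Diakonikolas, Kane and Ren (2023). The splitting of Gaussian noise in our reduction follows Brakerski and Döttling (2020).

Section 2 constructs the estimators. Section 3 gives the tests and the lower bounds. Section 4 works out examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Balancing estimators

We observe $n$ independent copies of $(X,Z,Y)$. Throughout, $p\ge n$, $2\le s\le p^{1/3}$ and $\delta\to0$. Write $T=\alpha^\top X$. Let $\mathbb P_n$ denote the average over the sample in use, and let $\|h\|_n^2=\mathbb P_nh^2$. The tuning constants $C_0,C_1$ are large and $c_1$ is small. They depend only on $q$ and the constant $K$ of Section 2.1.

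Both estimators use weights $w_i\in\mathbb R^q$ that satisfy
$$\max_i\|w_i\|_\infty\le C_0,\qquad \mathbb P_nwZ^\top=I_q. \tag{2.1}$$
The weights are chosen without looking at the responses that they multiply. If a program is infeasible, the estimate is set to zero.

**The exhaustive estimator.** Let $N=\lceil n^{1/3}\rceil$ and $\rho^2=(s\log p+N\log n)/n$. Let $\mathcal H$ be the set of functions $g(a^\top x)$, where $a$ is $s$-sparse and $g$ is a step function with at most $2N$ pieces. Let $(\check\beta,\hat f)$ minimize $\|Y-b^\top Z-h\|_n$ over $b\in\mathbb R^q$ and $h\in\mathcal H$. Find weights that satisfy (2.1) and
$$\|\mathbb P_nwh\|_\infty\le C_0\rho\|h\|_n\quad\text{for all }h\in\mathcal H+\mathcal H. \tag{2.2}$$
The estimator is $\hat\beta_E=\mathbb P_nw(Y-\hat f)$.

**The polynomial-time estimator.** We say that weights *balance* numbers $x_i$ *along* numbers $t_i$ if
$$\Big\|\sum_{i:\,t_i\in I}w_ix_i\Big\|_\infty\le C_0\Big(\log p\sum_{i:\,t_i\in I}x_i^2\Big)^{1/2}\quad\text{for every interval } I\subseteq\mathbb R. \tag{2.3}$$
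To *pair* $2m$ observations *along* $a$, sort them by $a^\top X_i$, break ties by label, and match the first with the second, the third with the fourth, and so on. Let $D_lU$ be the upper minus the lower value of a variable $U$ in pair $l$. Define
$$G(a,b)=\frac1m\sum_{l=1}^m D_lX\,(D_lY-b^\top D_lZ).$$
Let $H$ keep the $s'=\lceil C_1s\rceil$ entries of a vector that are largest in absolute value.

Given $b$ and a subsample, we estimate the index as follows. On half of the subsample compute
$$\hat\kappa=\|H\{G(0,b)\}\|,\qquad a_1=H\{G(0,b)\}/\hat\kappa.$$
Put $J=\lceil\log^2\{3+\min(\hat\kappa,1)/\delta\}\rceil$. Split the other half into $J$ blocks, where block $k$ has size proportional to $(J-k+1)^{-2}$. Using block $k$, let $a_{k+1}$ be the unit vector in the direction of
$$H\{a_k+c_1G(a_k,b)/\hat\kappa\}.$$
Return $\hat a(b)=a_{J+1}$. Any undefined direction is replaced by the first coordinate vector.

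Now divide the sample into four equal folds.

1. On fold 1, compute $\hat a(b)$ for every $b$ in a $\delta$-net of $\{\|b\|\le K\}$ of size $O(\delta^{-q})$.
2. On fold 2, find weights satisfying (2.1) that balance the constant $1$ along $\hat a(b)^\top X_i$, simultaneously for all $b$ in the net. Put $\tilde\beta=\mathbb P_nwY$.
3. On fold 3, compute $\hat\alpha=\hat a(\tilde\beta)$.
4. Pair fold 4 along $\hat\alpha$, and let $t_l$ be the larger value of $\hat\alpha^\top X$ in pair $l$. Find weights $w_l$ that satisfy (2.1) with $D_lZ$ in place of $Z_i$ and that balance $D_lX_j$ along $t_l$ for every $j\le p$. Put $\hat\beta_P=m^{-1}\sum_lw_lD_lY$.

Steps 2 and 4 are linear programs of polynomial size. Hence $\hat\beta_P$ is computed in time polynomial in $n$ and $p$.

### 2.1 Theoretical results

Fix $K\ge10\sqrt q$ and $\gamma\in[1,2]$. The numbers $\kappa\in[\delta,1]$ and $L>0$ may vary with $n$. We use three conditions.

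- **(C1)** $\|Z\|\le K$, $\|\beta\|\le K$ and $\operatorname{Var}(Z\mid X)\succeq I_q/K$. Also $\sigma^2\ge1/K$ and $E\{\exp(\epsilon^2/K^2)\mid X,Z\}\le2$.
- **(C2)** For all orthonormal $a,v$, we have $E\exp\{(v^\top X)^2/K^2\}\le2$ and $E\operatorname{Var}(v^\top X\mid a^\top X)\ge1/K$.
- **(C3)** The link is differentiable, $|\eta(0)|\le K$, $\kappa\le\eta'\le K\kappa$, and $|\eta'(t)-\eta'(t')|\le L|t-t'|^{\gamma-1}$.

Let $\mathcal P$ be the set of laws that satisfy (1.1) and (C1)–(C3), and put
$$B_n=\min\{\delta,\;L(\delta/\kappa)^\gamma\}.$$
Stochastic bounds are uniform over the stated class. The letters $c$ and $C$ denote positive constants that do not depend on $n,p,s,\kappa$ or $L$.

Condition (C1) is an overlap condition and imposes no structure on $E(Z\mid X)$. Condition (C2) says that no direction of $X$ is nearly a function of an orthogonal one. It involves no symmetry. In (C3), $\kappa^2$ is the order of the information about $\alpha$ in one observation. The assumptions of Cui et al. (2024) correspond to $\kappa\asymp1$, $\gamma=2$ and $L=O(1)$.

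**Theorem 1.** *Assume (C1), and suppose that the total variation of $\eta$ on $[\min_iT_i,\max_iT_i]$ is $O_p(\log n)$. Then*
$$\hat\beta_E-\beta=\mathbb P_nw\epsilon+O_p(\delta^2+n^{-2/3}\log^2n).$$
*In particular, $\|\hat\beta_E-\beta\|=O_p(n^{-1/2}+\delta^2)$ over $\mathcal P$.*

In Theorem 1 the link may be constant, discontinuous or non-monotone, and $X$ may be discrete.

**Theorem 2.** *Over $\mathcal P$, we have $\|\hat\alpha-\alpha\|=O_p(\delta/\kappa)$ and*
$$\hat\beta_P-\beta=\frac1m\sum_{l=1}^mw_lD_l\epsilon+O_p(\delta^2+B_n).$$

The procedure does not use $\kappa$, $L$ or $\gamma$. The rate $\delta/\kappa$ is the optimal rate for the direction of a sparse linear regression with signal $\kappa$. So the unknown link costs nothing in the estimation of $\alpha$.

## 3 Hypothesis testing

### 3.1 Testing the parametric component

For $\hat\beta=\hat\beta_E$, put $\hat\Phi=\hat\sigma^2n^{-2}\sum_iw_iw_i^\top$, where $\hat\sigma^2=\|Y-\check\beta^\top Z-\hat f\|_n^2$. For $\hat\beta=\hat\beta_P$, put $\hat\Phi=2\hat\sigma^2m^{-2}\sum_lw_lw_l^\top$, where $\hat\sigma^2=(2m)^{-1}\sum_l(D_lY-\hat\beta_P^\top D_lZ)^2$. The test statistic is $W_n=\hat\beta^\top\hat\Phi^{-1}\hat\beta$.

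**Corollary 1.** *Let $s\log p=o(\sqrt n)$. For $\hat\beta_E$, assume the conditions of Theorem 1. For $\hat\beta_P$, assume (C1)–(C3) and $\sqrt nB_n\to0$. Then $\hat\Phi^{-1/2}(\hat\beta-\beta)\to N(0,I_q)$ in distribution. Consequently $W_n\to\chi^2_q$ under $H_{01}$, and the power tends to one if $\sqrt n\|\beta\|\to\infty$.*

To state the lower bounds, define the risk of a test $\Psi$ at separation $\Delta$ by
$$\mathcal R(\Psi,\Delta)=\sup_{P\in\mathcal P:\,\beta=0}E_P\Psi+\sup_{P\in\mathcal P:\,\|\beta\|\ge\Delta}E_P(1-\Psi).$$
A test that ignores the data has risk one. An estimator with error $o_p(\Delta)$ gives a test whose risk tends to zero, so the bounds below also apply to estimation. The first is the analogue of the bound of Cai and Guo (2017).

**Theorem 3.** *There is $c>0$ such that every test satisfies $\liminf_n\mathcal R\{\Psi,c(n^{-1/2}+\delta^2)\}\ge1/2$.*

### 3.2 Limits of computationally efficient tests

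We use the continuous learning with errors problem. Its input is $n$ independent pairs $(x_i,y_i)$ with $x_i\sim N(0,I_d)$. In the *uniform case*, $y_i$ is uniform on $[0,2\pi)$ and independent of $x_i$. In the *planted case*,
$$y_i=6\sqrt d\,u^\top x_i+\nu_i\pmod{2\pi},\qquad \nu_i\sim N(0,n^{-4}),$$
where $u$ is uniform on the unit sphere.

- **(L)** If $d\to\infty$ and $n\le d^{C}$ for a fixed $C$, then the acceptance probabilities of any randomized polynomial-time algorithm in the two cases differ by $o(1)$.

Algorithms may receive the numerical parameters of the problem as advice, and real numbers are kept to polynomially many bits. Bruna et al. (2021) proved that an efficient distinguisher, for frequency at least $(8\pi d)^{1/2}$ in our normalization and a polynomially bounded ratio of frequency to noise, gives an efficient quantum algorithm approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. Thus (L) follows from the standard assumption of lattice cryptography.

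**Theorem 4.** *Assume (L). Let $p\le n^{C}$ and $s\ge n^{c}$ for fixed $c,C>0$. For every $\varepsilon>0$ and every polynomial-time test $\Psi$,*
$$\liminf_n\mathcal R(\Psi,n^{-\varepsilon}B_n)\ge1.$$
*This holds even if $X\sim N(0,I_p)$, the support of $\alpha$ is known, and the alternatives have a linear link and $Z$ independent of $X$.*

The next theorem needs no assumption from complexity theory and allows exponentially large $p$. It concerns two classes of procedures.

- A *statistical query test* with $M$ queries adaptively chooses $M$ functions of one observation with values in $[-1,1]$. It receives each expectation with an arbitrary error of at most $(\log M/n)^{1/2}$ (see Feldman et al., 2017). Up to a constant, this is the accuracy that $n$ observations guarantee for $M$ fixed functions.
- A statistic has *degree at most $D$* if it is a sum of square-integrable functions of at most $D$ observations each (Brennan et al., 2021). Polynomials of degree $D$ and $U$-statistics of order $D$ are examples.

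**Theorem 5.** *There are a law $Q\in\mathcal P$ with $\|\beta\|\ge cB_n/\log n$, and a random law $P_u\in\mathcal P$ with $\beta=0$, for which the following hold.*

*(i) If $p\le M\le p^{s/48}$, then for every statistical query test with $M$ queries there are valid answers under which its rejection probability at $Q$ and its average rejection probability at $P_u$ differ by $o(1)$.*

*(ii) Uniformly over statistics $F$ of degree at most $s\log p/(50\log n)$,*
$$|E_uE_{P_u}F-E_QF|\le o(1)\,\{\operatorname{Var}_Q(F)\}^{1/2}.$$

By (i), a query procedure needs $p^{cs}$ queries to improve on $B_n$ by more than a logarithmic factor. This is the cost of searching over supports, up to the constant in the exponent.

Both theorems rest on one construction. Let $X\sim N(0,I_p)$ and $0<\tau\le\delta$. Let $\zeta\in\mathbb R^{p-1}$ be $(s-1)$-sparse with $\tau\|\zeta\|\le\kappa$. Put
$$\theta=\frac{2\kappa}{\tau}X_1+\zeta^\top X_{-1},\qquad A=\frac1{18}\min\{\tau,L(\tau/\kappa)^\gamma\}.$$
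Given $X$ and an angle $\vartheta$, draw independently
$$Z_1\in\{-1,1\}\ \text{ with mean }\tfrac12\cos\vartheta,\qquad Y\sim N(\tau\theta+A\cos\vartheta,\,1). \tag{3.1}$$
The other coordinates of $Z$ are independent random signs. Let $P_\zeta$ be the law with $\vartheta=\theta$. Let $Q_\zeta$ be the law with $\vartheta$ uniform on $[0,2\pi)$ and independent of $X$.

Under $P_\zeta$, the variable $Z_1$ has no effect but is confounded with a small ripple in an increasing link. Under $Q_\zeta$, it is independent of $X$ and has coefficient $A/4$. The responses locate the index only to within $\delta/\kappa$, which will exceed the wavelength of the ripple. The pairs $(X,Z)$ determine the phase, but finding it is hard.

**Remark 1.** Smoothness does not close the gap when the index is weakly identified. Take $\kappa=\delta$ and $L=1$, so that $B_n=\delta$. In Theorem 5 the ripple then has frequency $O(\sqrt{\log n})$, and the $j$th derivative of the link is $O(\delta\log^{j/2}n)$. The proof also allows any smaller amplitude $a$ in place of $1/2$ in (3.1), and the coefficient under $Q$ becomes $aA/2$. So requiring $E(Z\mid X)$ to be Lipschitz weakens the bound only by another factor $\sqrt{\log n}$.

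## 4 Examples

Let $L=1$, $s=n^a$ with $0<a<1$, and $\kappa=n^{-b}$ with $0\le b<(1-a)/2$. Let $p$ be polynomial in $n$. By Theorems 1 and 3, the best error for $\beta$ is $n^{-e+o(1)}$ with $e=\min(1/2,1-a)$. Under (L), Theorems 2–4 show that the best exponent in polynomial time is exactly
$$e_{\rm poly}=\min\Big[\frac12,\ \max\Big\{\frac{1-a}2,\ \frac{\gamma(1-a-2b)}2\Big\}\Big].$$
The critical value of $a$ for root-$n$ inference therefore falls from $1/2$ to $(1-1/\gamma-2b)_+$.

| Link | Slope $\kappa$ | Critical $a$, any test | Critical $a$, polynomial time |
|---|---|---|---|
| $\gamma=2$ | $1$ | $1/2$ | $1/2$ |
| $\gamma=2$ | $n^{-1/8}$ | $1/2$ | $1/4$ |
| $\gamma=2$ | $n^{-1/4}$ | $1/2$ | $0$ |
| $\gamma=3/2$ | $1$ | $1/2$ | $1/3$ |
| $\gamma=1$ | $1$ | $1/2$ | $0$ |

For increasing links, the first row gives the inference without a minimum signal that Cui et al. (2024) ask for, and it needs no sparse model for $Z$. In the last row with $s=n^{0.4}$, a test with root-$n$ power exists. Yet no polynomial-time test detects all effects of size $n^{-0.31}$.

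## 5 Conclusions and discussions

Strong identification of the index and smoothness of the link are not needed for a root-$n$ test of $\beta$ to exist. When $E(Z\mid X)$ is unrestricted, they determine whether such a test can be computed. Perfect variable selection does not help, since Theorem 4 holds with known support. A learnable model for $E(Z\mid X)$, as in double machine learning (Chernozhukov et al., 2018), excludes our hard instances. Assumptions of that kind therefore have a computational role.

The results have limits. The computational bounds leave a factor $n^{o(1)}$ or $\log n$, and they are either conditional on (L) or restricted to a class of procedures. Our conditions do not contain those of Cui et al. (2024): we use overlap, bounded $Z$ and sub-Gaussian errors, and Theorem 2 uses a monotone link. We do not claim that the variances are efficient.

## Appendix: Technical Proofs

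We write w.h.p. for "with probability tending to one", and we put $r=\delta/\kappa\le1$. Six lemmas precede the proofs of the theorems.

**Lemma A.1.** *(i) Given the $X_i$, let $\xi_i$ be independent, centered and uniformly sub-Gaussian. Then w.h.p. $|\mathbb P_n\xi h|\le C\rho\|h\|_n$ for all $h\in\mathcal H+\mathcal H$. For $\xi=\epsilon$, this also holds for all functions $h+b^\top Z$.*

*(ii) Let $f=\eta(T)$, and let $V$ be the variation in Theorem 1. There is $\bar f\in\mathcal H$ such that, on the sample, $f-\bar f$ is $V/N$ times a convex combination of members of $\mathcal H$ bounded by one.*

*Proof.* (i) On a fixed support, the $\binom n2$ linear forms $a^\top(X_i-X_j)$ have at most $n^{2s}$ sign patterns. For each resulting order there are at most $n^{2N}$ choices of cut points. On the sample, $\mathcal H+\mathcal H$ is therefore a union of at most $(p^sn^{2s+2N})^2$ subspaces of dimension at most $4N$.

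A covering argument shows that the squared norm of the projection of $\xi$ on a $k$-dimensional subspace exceeds $C(k+x)$ with probability at most $e^{-x}$. Take a union bound with $x=Cn\rho^2$. For $\xi=\epsilon$, condition also on the $Z_i$ and add $q$ dimensions.

(ii) Go through the distinct values of $T_i$ in increasing order. Start a new block whenever the variation of $f$ inside the current block would exceed $V/N$. This gives at most $N$ blocks. On each block let $\bar f$ be the first value of $f$.

Within a block, $f-\bar f$ is $V/N$ times a convex combination of zero and signed indicators of terminal segments. The product of these convex combinations over the blocks is a convex combination of step functions with at most $2N$ pieces and values in $\{0,\pm1\}$. ∎

**Lemma A.2.** *Under (C1), each of the three programs for the weights is feasible w.h.p.*

*Proof.* Condition on the earlier folds and on the $X_i$. The vectors $\tilde Z_i=Z_i-E(Z_i\mid X_i)$ are independent, centered and bounded. The matrix $\Gamma=\mathbb P_n\tilde ZZ^\top$ has conditional mean at least $I_q/K$. By Hoeffding's inequality, $\|\Gamma^{-1}\|\le2K$ w.h.p. Hence $w_i=\Gamma^{-1}\tilde Z_i$ satisfies (2.1).

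These weights satisfy (2.2) by Lemma A.1(i), applied to the coordinates of $\tilde Z$. They satisfy the constraints (2.3) of Step 2 by Hoeffding's inequality and a union bound, because there are at most $p^C$ distinct constraints.

In Step 4 the pairing is fixed by the conditioning. The same argument applies to the independent vectors $D_l\tilde Z$, for which $D_l\tilde Z\,D_lZ^\top$ has conditional mean at least $2I_q/K$. ∎

**Lemma A.3.** *If (2.3) holds and $\psi$ is Lipschitz, then*
$$\Big\|\sum_iw_ix_i\psi(t_i)\Big\|\le C\{|\psi(0)|+\|\psi'\|_\infty\}\Big\{\log p\sum_ix_i^2(1+|t_i|^3)\Big\}^{1/2}.$$

*Proof.* Write
$$\psi(t)=\psi(0)+\int_0^\infty\psi'(u)1(t>u)\,du-\int_{-\infty}^0\psi'(u)1(t<u)\,du,$$
and apply (2.3) to each term. With $S(u)=\sum_{|t_i|>u}x_i^2$, the Cauchy–Schwarz inequality gives
$$\Big(\int_0^\infty S^{1/2}\Big)^2\le\frac\pi2\int_0^\infty(1+u^2)S(u)\,du\le C\sum_ix_i^2(1+|t_i|^3).\qquad∎$$

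**Lemma A.4.** *Assume (C1)–(C3). Let $b$ be independent of the fold, with $\|b-\beta\|\le M\delta$ for a fixed $M$. Then $\|\hat a(b)-\alpha\|\le C_Mr$ w.h.p.*

*Proof.* The output is a unit vector. We may therefore assume that $r\le r_0$ for a small constant $r_0$, which is chosen last.

*Step 1: Bounds on one block.* Call the first half block $0$. Put $\delta_0=\delta$ and $\delta_k=(J-k+1)\delta$, and note that $J\delta\to0$. On a block with $m$ pairs, write $\|DU\|_m^2=m^{-1}\sum_l(D_lU)^2$. Let $\|x\|_*$ be the Euclidean norm of the $3s'$ largest entries of $x$ in absolute value. Decompose
$$G=G_0+\xi,\qquad G_0=m^{-1}\sum_lD_lX\,D_l\eta(T).$$
Given the earlier blocks, the following hold on block $k$ with probability $1-O(1/m)$. Here $a=a_k$.

- (a) $\|Dv^\top X\|_m\le C_2\|v\|$ for all $3s'$-sparse $v$, where $C_2$ depends only on $K$.
- (b) $\|\xi\|_*\le C\delta_k$.
- (c) For $k\ge1$, $\|Da^\top X\|_m\le C\delta_k$.
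- (d) $\|Dv^\top X\|_m^2\ge1/K$, where $v=\alpha$ for $k=0$, and $v$ is the unit vector along $\alpha-(a^\top\alpha)a$ for $k\ge1$.

Bound (a) is the usual sparse eigenvalue bound, obtained from Bernstein's inequality and a covering argument, since $s'\log p/m\to0$. For (b), the term containing $\beta-b$ is at most $2C_2KM\delta$ by (a). Every coordinate of the noise term is at most $C(\log p/m)^{1/2}$, by conditional sub-Gaussianity. For (c), $\sum_l|D_la^\top X|$ is at most the range of the $a^\top X_i$, which is at most $C\sqrt{\log n}$.

For (d) with $k\ge1$, condition on the $a^\top X_i$. The pairing is then fixed and the observations remain independent. The conditional mean of $\|Dv^\top X\|_m^2$ is at least $m^{-1}\sum_i\operatorname{Var}(v^\top X_i\mid a^\top X_i)$. This average has mean at least $2/K$ and variance $O(1/m)$. The expected conditional variance of $\|Dv^\top X\|_m^2$ is also $O(1/m)$. Chebyshev's inequality gives (d). The case $k=0$ needs no conditioning.

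The failure probabilities sum to $O(J^3/n)=o(1)$. By (C3) and (a),
$$\alpha^\top G_0\ge\kappa\|DT\|_m^2,\qquad \|G_0\|_*\le C_2K\kappa\|DT\|_m,\qquad |a^\top G_0|\le K\kappa\|Da^\top X\|_m\|DT\|_m. \tag{A.1}$$

*Step 2: The starting value.* On block $0$, (A.1) gives, for small $r_0$,
$$\kappa/(2K)\le\alpha^\top G\le\hat\kappa\le2C_2^2K\kappa.$$
Every entry removed by $H$ is at most $\hat\kappa/\sqrt{s'}$ in absolute value. Hence $\alpha^\top a_1\ge-\sqrt{s/s'}\ge-1/2$ when $C_1\ge4$. With $e_k=\|a_k-\alpha\|$, this means $e_1^2\le3$.

*Step 3: Contraction.* Suppose that $e_k^2\le3$. The component of $\alpha$ orthogonal to $a$ then has length at least $e_k/2$. By (c) and (d),
$$\|DT\|_m^2\ge e_k^2/(8K)-C\delta_k^2.$$
Put $\lambda=c_1\kappa/\hat\kappa$ and $x=a+\lambda G/\kappa$. Choose $c_1$ so that $\lambda C_2^2K^2\le1/2$. Let $\mathcal U$ be the union of the supports of $a$, $\alpha$ and $H(x)$. Expanding the square and using (A.1) and (c), we obtain
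$$\|(a+\lambda G_0/\kappa-\alpha)_{\mathcal U}\|^2\le e_k^2-\lambda\|DT\|_m^2+C\delta_k^2.$$
With (b), this gives $\|(x-\alpha)_{\mathcal U}\|\le(1-2c_2)e_k+C\delta_k/\kappa$, where $c_2>0$ depends only on $K$.

Thresholding removes at most $s$ entries on the support of $\alpha$. Each is no larger than any of the at least $s'-s$ entries kept outside that support. Therefore
$$\|H(x)-\alpha\|\le\big[1+\{s/(s'-s)\}^{1/2}\big]\,\|(x-\alpha)_{\mathcal U}\|.$$
Also $\|H(x)\|\ge a^\top x\ge1-C\delta_k/\kappa$. If $\|H(x)\|\ge1$, normalization is projection on the unit ball and does not increase the distance to $\alpha$. Otherwise it moves the point by at most $C\delta_k/\kappa$. For large $C_1$ we conclude that
$$e_{k+1}\le(1-c_2)e_k+C(J-k+1)r.$$
Since $J\asymp\log^2(1/r)$, a small $r_0$ keeps $e_{k+1}^2\le3$. Iterating gives
$$e_{J+1}\le\sqrt3(1-c_2)^J+Cr\sum_{j\ge0}(j+1)(1-c_2)^j\le Cr.\qquad∎$$

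**Lemma A.5.** *The law $P_\zeta$ belongs to $\mathcal P$ with $\beta=0$. The law $Q_\zeta$ belongs to $\mathcal P$ with $\beta=(A/4,0,\dots,0)^\top$. Moreover, $A\ge(\tau/\delta)^2B_n/18$.*

*Proof.* Write $\theta=\Omega\,\alpha^\top X$ with $\|\alpha\|=1$ and $\Omega>0$. Then $2\kappa\le\tau\Omega\le3\kappa$. Under $P_\zeta$ the link is $\eta(t)=\tau\Omega t+A\cos(\Omega t)$. Since $A\le\tau/18$, we have $\kappa\le\eta'\le4\kappa$. Also
$$|\eta'(t)-\eta'(t')|\le2A\Omega^\gamma|t-t'|^{\gamma-1}\le L|t-t'|^{\gamma-1}.$$
The error is standard normal, and $\operatorname{Var}(Z\mid X)\succeq3I_q/4$.

Under $Q_\zeta$, the pair $(\vartheta,Z)$ is independent of $X$. Given $Z_1=z$, the angle has density $(1+\frac z2\cos\vartheta)/(2\pi)$. Thus $E(\cos\vartheta\mid Z)=Z_1/4$ and $\operatorname{Var}(\cos\vartheta\mid Z)=7/16$. So (1.1) holds with the link $\tau\Omega t$, with $\beta_1=A/4$, and with a sub-Gaussian error of constant conditional variance. The last claim follows from $\tau\le\delta$ and $\gamma\le2$. ∎

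For Theorems 3 and 5, put $k=s-1$. Let $u\in\mathbb R^{p-1}$ equal $k^{-1/2}$ on a uniformly random set of $k$ coordinates and zero elsewhere. For an independent copy $u'$, the overlap $\Lambda=k\,u^\top u'$ satisfies $P(\Lambda\ge j)\le\{k^2/(p-1)\}^j$. Hence
$$P(\Lambda\ge j)\le p^{-j/3}\quad(j>0),\qquad E\,p^{\Lambda/50}\to1. \tag{A.2}$$

We also use a consequence of Mehler's formula. Let $g(o\mid U)$ be a conditional density given $U\sim N(0,1)$. Put $\bar g=Eg$ and $\mathcal I=E\int g^2/\bar g-1$. If $U,U'$ are jointly standard normal with correlation $\varrho\in[0,1]$, then
$$1\le\int E\{g(o\mid U)g(o\mid U')\}/\bar g(o)\,do\le1+\varrho\,\mathcal I. \tag{A.3}$$
Indeed, a Hermite expansion in $U$ writes the integral as $1+\sum_{j\ge1}a_j\varrho^j$, with $a_j\ge0$ and $\sum_ja_j=\mathcal I$.

Now take $\omega^2=12\log n$, $\mu=\delta/10$ and $\tau=\mu/\omega$. Let $P_u$ be $P_\zeta$ with $\zeta=\omega u$. Let $Q$ be the law obtained from $Q_{\omega u}$ when $u^\top X_{-1}$ is replaced by an independent standard normal variable. This law does not depend on $u$. As in Lemma A.5, it belongs to $\mathcal P$, with link $2\kappa t$ and $\beta_1=A/4\ge cB_n/\log n$. Put $\ell_u=dP_u/dQ$ and $\chi(u,u')=E_Q\ell_u\ell_{u'}-1$.

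**Lemma A.6.** *Always $|\chi(u,u')|\le C$. If $\Lambda\le k/2$ and $n$ is large, then*
$$|\chi(u,u')|\le\frac{\Lambda\log p}{50n}+\frac{10}{n^2}.$$

*Proof.* Put $y=Y-2\kappa X_1$ and $U=u^\top X_{-1}$, and let $\phi$ be the standard normal density. The conditional density of $(y,Z_1)$ is
$$g(y,z\mid U,\vartheta)=\phi(y-\mu U-A\cos\vartheta)\,(1+\tfrac z2\cos\vartheta)/2.$$
Let $\bar g$ be its average over independent normal $U$ and uniform $\vartheta$. Then $\ell_u=g(y,z\mid U,\theta)/\bar g(y,z)$. Jensen's inequality gives $\bar g\ge\phi(y)/8$. Hence
$$E_Q\ell_u^2\le16E\exp\{(\mu U+A\cos\theta)^2\}\le C,$$
which proves the first claim.

Let $U'$ and $\theta'$ correspond to $u'$. Then
$$1+\chi(u,u')=\sum_z\int\frac{E\{g(y,z\mid U,\theta)\,g(y,z\mid U',\theta')\}}{\bar g(y,z)}\,dy. \tag{A.4}$$
The numerator is the diagonal value of the continuous joint density of two replicas of $(y,Z_1)$, drawn independently given $X$. Put $y_0=\mu U+\epsilon$ and $y_0'=\mu U'+\epsilon'$, with independent standard normal errors. The replicas are obtained by a fixed Markov kernel from $(y_0,y_0')$ and the two angles modulo $2\pi$.

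Let $\Sigma$ be the covariance matrix of $(U,U')$. Given $(X_1,y_0,y_0')$, this pair is Gaussian with covariance $(\Sigma^{-1}+\mu^2I_2)^{-1}$. Since $u^\top u'\le1/2$, the covariance is at least $I_2/3$. The conditional Fourier coefficient of $(\theta,\theta')$ at $(j,j')\in\mathbb Z^2$ therefore has modulus at most
$$\exp\{-\omega^2(j^2+j'^2)/6\}=n^{-2(j^2+j'^2)}.$$
So the conditional density of the two angles is within a factor $1\pm5n^{-2}$ of the uniform density.

It follows that replacing the angles by independent uniform variables changes the numerator of (A.4) by at most this factor. After the replacement, $(y,Z_1)$ depends on $U$ only through $y_0$. The data processing inequality for the $\chi^2$ divergence then gives $\mathcal I\le\mu^2$, the value for the Gaussian channel. By (A.3), $|\chi|\le\mu^2\Lambda/k+10n^{-2}$. Finally, $\mu^2/k\le\log p/(50n)$. ∎

**Proof of Theorem 1.** Work on the events of Lemmas A.1 and A.2. Put $\bar\rho=\rho+V/N$ and $d=(\check\beta-\beta)^\top Z+\hat f-\bar f$. Comparing the least squares fit with $(\beta,\bar f)$ gives
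$$\|d\|_n^2\le2\mathbb P_n(\epsilon+f-\bar f)d\le C\bar\rho\|d\|_n.$$
By (2.1), $\check\beta-\beta=\mathbb P_nwd-\mathbb P_nw(\hat f-\bar f)$. Hence (2.2) gives
$$\|\check\beta-\beta\|\le C\|d\|_n+C\rho\,(\|d\|_n+K\|\check\beta-\beta\|).$$
Since $\rho\to0$, both $\|\check\beta-\beta\|$ and $\|\hat f-\bar f\|_n$ are at most $C\bar\rho$. Now
$$\hat\beta_E-\beta-\mathbb P_nw\epsilon=\mathbb P_nw(f-\bar f)+\mathbb P_nw(\bar f-\hat f).$$
The first term is at most $C\rho V/N$ in norm, by (2.2) and Lemma A.1(ii). The second is at most $C\rho\bar\rho$. The expansion follows because $\bar\rho^2=O_p(\delta^2+n^{-2/3}\log^2n)$. Over $\mathcal P$ we have $V=O_p(\sqrt{\log n})$, and $\mathbb P_nw\epsilon=O_p(n^{-1/2})$. ∎

**Proof of Theorem 2.**

*Step 1: The preliminary estimators.* Let $b$ be a point of the net within $\delta$ of $\beta$, and put $a=\hat a(b)$. By Lemma A.4, $\|a-\alpha\|\le Cr$ w.h.p. On fold 2,
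$$\tilde\beta-\beta=\mathbb P_nw\epsilon+\mathbb P_nw\,\eta(a^\top X)+\mathbb P_nw\{\eta(T)-\eta(a^\top X)\}.$$
The first term is $o_p(\delta)$. By Lemma A.3 with $x_i=1$ and $\psi=\eta$, the second is at most $C(\log p/n)^{1/2}$ w.h.p. The third is at most $C\kappa\,\mathbb P_n|(\alpha-a)^\top X|\le C\delta$ w.h.p. Thus $\|\tilde\beta-\beta\|\le C\delta$ w.h.p. A second use of Lemma A.4 gives $\|\hat\alpha-\alpha\|\le Cr$ w.h.p. We condition on the first three folds and on this event.

*Step 2: Linearization.* The derivative $\eta'$ has modulus of continuity at most $\varpi(t)=\min(K\kappa,Lt^{\gamma-1})$. This function satisfies
$$\varpi(t)\le\varpi(r)(1+t/r),\qquad r\varpi(r)\le KB_n.$$
Put $\psi(t)=\{\eta(t+r)-\eta(t)\}/r$. Then $|\psi|\le K\kappa$, $|\psi-\eta'|\le\varpi(r)$ and $|\psi'|\le\varpi(r)/r$. With $\hat T_i=\hat\alpha^\top X_i$ and $d_i=T_i-\hat T_i$,
$$\eta(T_i)=\eta(\hat T_i)+\psi(\hat T_i)d_i+R_i,\qquad |R_i|\le\varpi(r)\,(2|d_i|+d_i^2/r).$$
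Let $d_l^-$ be the value of $d$ at the lower member of pair $l$. Then
$$D_l\eta(T)=D_lR+\{D_l\eta(\hat T)+d_l^-D_l\psi(\hat T)\}+\psi(t_l)D_ld. \tag{A.5}$$

*Step 3: The bias.* By (2.1),
$$\hat\beta_P-\beta=m^{-1}\sum_lw_lD_l\epsilon+m^{-1}\sum_lw_lD_l\eta(T).$$
We bound the contributions of the three terms in (A.5). The first contributes $O_p\{r\varpi(r)\}=O_p(B_n)$, because $Ed_i^2\le Cr^2$.

For the second, $\sum_l|D_l\hat T|=O_p(\sqrt{\log n})$ and $\max_i|d_i|=O_p(r\sqrt{\log n})$. Its contribution is therefore $O_p(\log n/n)=O_p(\delta^2)$.

For the third, write $D_ld=\sum_j(\alpha_j-\hat\alpha_j)D_lX_j$ and apply Lemma A.3 to each $j$. We have
$$\sum_l(D_lX_j)^2(1+|t_l|^3)\le C\sum_i(1+X_{ij}^4+\hat T_i^6),$$
and the right side has expectation at most $Cn$. Also $\|\alpha-\hat\alpha\|_1\le C\sqrt s\,r$. By Jensen's and Markov's inequalities, the contribution is
$$O_p[\,r\delta\{\kappa+\varpi(r)/r\}\,]=O_p\{\delta^2+\kappa r\varpi(r)\}=O_p(\delta^2+B_n).\qquad∎$$

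**Proof of Corollary 1.** For a unit vector $v$, (2.1) gives $1=\mathbb P_n(v^\top w)(v^\top Z)\le K\|v^\top w\|_n$. The paired weights satisfy the same bound with $2K$. The weights are bounded, so the conditional covariance of the noise term in Theorem 1 or 2 has eigenvalues of order $1/n$. Lyapunov's theorem applies conditionally on the covariates and the earlier folds. The remainders are $o_p(n^{-1/2})$ by assumption.

Finally, $\hat\sigma^2-\sigma^2=o_p(1)$. For $\hat\beta_E$ this follows from $\|d\|_n+\|f-\bar f\|_n=o_p(1)$. For $\hat\beta_P$ it follows from consistency and from $\|D\eta(T)\|_m\le K\kappa(\|D\hat T\|_m+\|Dd\|_m)=o_p(1)$. ∎

**Proof of Theorem 3.** First let $Y=2\kappa X_1+\beta_1Z_1+\epsilon$, with standard normal $X$ and $\epsilon$ and independent random signs $Z$. The samples with $\beta_1=0$ and $\beta_1=n^{-1/2}/2$ have Kullback–Leibler divergence $1/8$. Pinsker's inequality gives the term $n^{-1/2}$.

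For the term $\delta^2$, let $\mu=c\delta$ with $c$ small. Let $(y,Z_1)=(Y-2\kappa X_1,Z_1)$ have conditional density
$$g(y,z\mid U)=\phi(y-\mu U)\,(1+z\mu\operatorname{sgn}U)/2.$$
If $U=u^\top X_{-1}$, this is a law in $\mathcal P$ with a linear link and $\beta=0$. If $U$ is standard normal and independent of $X$, then $E(U\mid Z)=\mu\sqrt{2/\pi}\,Z_1$ and $E(U^2\mid Z)=1$. This is a law in $\mathcal P$ with $\beta_1=\mu^2\sqrt{2/\pi}$.

Put $g_0=\phi(y)/2$. Jensen's inequality gives $\bar g\ge g_0/4$, so
$$\mathcal I\le4E\int(g-g_0)^2/g_0=4\{(1+\mu^2)Ee^{\mu^2U^2}-1\}\le C\mu^2.$$
By (A.3) and (A.2), the $\chi^2$ divergence of the mixture over $u$ from the second law, for $n$ observations, is at most
$$E\exp(Cn\mu^2\Lambda/k)-1\le Ep^{\Lambda/50}-1\to0.\qquad∎$$

**Proof of Theorem 4.** Let $d=\lceil n^{\min(\varepsilon,c)/2}\rceil$ and $k=s-1$, so that $d<k$ for large $n$. Put
$$\omega=12\sqrt d,\qquad \tau=\frac{\sqrt{k/n}}{5\omega}.$$
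By Lemma A.5, $A/4\ge B_n/(Cd\log p)\ge n^{-\varepsilon}B_n$ for large $n$. We transform an input $(x_i,y_i)_{i\le n}$ of (L) into a sample from (1.1).

*Step 1: A Gaussian secret.* Draw $R$ with the law of the norm of a $N(0,\omega^2I_k/k)$ vector. W.h.p. $R^2\ge36d$. Append $k-d$ fresh standard normal coordinates to each $x_i$, and add $(R^2-36d)^{1/2}x_{i,d+1}$ to $y_i$. Apply one uniformly random rotation to all the extended vectors. Call the results $W_i$, and let $W$ be the matrix with these rows.

Up to an error $o(1)$ in total variation, in the planted case we now have
$$y_i=h^\top W_i+\nu_i\pmod{2\pi},$$
where $h\sim N(0,\omega^2I_k/k)$ is independent of the standard Gaussian matrix $W$. In the uniform case the $y_i$ are still independent uniform variables. There we let $h$ be an independent vector with the same Gaussian law, used only in the analysis.

*Step 2: The simulated sample.* Draw $h'\sim N(0,\omega^2I_k/k)$ independently. Let coordinates $2,\dots,s$ of $X_i$ equal $W_i$, and let its other coordinates be fresh standard normal variables. Put
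$$\vartheta_i=y_i+h'^\top W_i+2\kappa X_{i1}/\tau\pmod{2\pi},$$
and draw $Z_i$ as in (3.1). W.h.p. the operator norm of $W$ is at most $3\sqrt n$. On this event draw
$$\xi\sim N\Big(0,\ I_n-\frac{2}{25n}WW^\top\Big)$$
and set
$$Y_i=2\kappa X_{i1}+2\tau h'^\top W_i+A\cos\vartheta_i+\xi_i.$$
These operations take polynomial time and do not use $h$.

*Step 3: Its distribution.* The vectors $\zeta=h'+h$ and $\zeta^*=h'-h$ are independent, and each has law $N(0,2\omega^2I_k/k)$. In the planted case, $\vartheta_i=\theta_i+\nu_i$ modulo $2\pi$, where $\theta_i=2\kappa X_{i1}/\tau+\zeta^\top W_i$. In the uniform case, the $\vartheta_i$ are uniform and independent of $(X,h,h')$. In both cases $\zeta^*$ is independent of $(X,\zeta,\vartheta,Z)$.

Since $2h'=\zeta+\zeta^*$,
$$Y_i=\tau\theta_i+A\cos\vartheta_i+(\tau W\zeta^*+\xi)_i.$$
Given $(X,\zeta,\vartheta,Z)$, the vector $\tau W\zeta^*$ is centered Gaussian with covariance
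$$\frac{2\tau^2\omega^2}{k}WW^\top=\frac{2}{25n}WW^\top.$$
Hence $\tau W\zeta^*+\xi$ has conditional law $N(0,I_n)$, as (3.1) requires.

W.h.p. $\|\zeta\|\le2\omega$, and then $\tau\|\zeta\|\le\delta\le\kappa$. Replacing $\nu_i$ by zero changes the conditional law of $(Y_i,Z_i)$ by at most $C|\nu_i|$ in total variation. The expected sum of these changes is $O(1/n)$.

Thus the simulated sample is within $o(1)$ in total variation of a mixture of the laws $P_\zeta^{\otimes n}$ in the planted case, and of a mixture of the laws $Q_\zeta^{\otimes n}$ in the uniform case. Both mixtures are over admissible $\zeta$ on a fixed support. Apply $\Psi$ to this sample. By (L), its rejection probabilities under the two mixtures differ by $o(1)$. Lemma A.5 then gives $\mathcal R(\Psi,A/4)\ge1-o(1)$. ∎

**Proof of Theorem 5.** Use the laws $P_u$ and $Q$ defined before Lemma A.6.

(i) Write $M=p^a$ with $1\le a\le s/48$, and put $t^2=a\log p/n$. Fix a query $\psi$. Let $\mathcal B$ be the set of $u$ with $E_{P_u}\psi-E_Q\psi>t$, and let $\pi_0$ be its probability.

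Since $12a\le k/2$, Lemma A.6 gives $|\chi|\le t^2/2$ whenever $\Lambda\le12a$ and $n$ is large. The Cauchy–Schwarz inequality and (A.2) yield
$$t^2\pi_0^2\le E_Q\big[E_u\{1_{\mathcal B}(u)(\ell_u-1)\}\big]^2=E\{1_{\mathcal B}(u)1_{\mathcal B}(u')\chi(u,u')\}\le t^2\pi_0^2/2+Cp^{-4a}.$$
As $t^{-2}\le n\le p^a$, we get $\pi_0\le Cp^{-3a/2}$. The same bound holds for $-\psi$.

Answer each query by its expectation under $Q$ whenever that answer is valid, and by its true expectation otherwise. For a fixed random seed, the $M$ queries made under $Q$ are determined. All their answers are also valid under $P_u$, except for a set of $u$ of probability at most $CMp^{-3a/2}=o(1)$. This proves (i).

(ii) Let $O_i$ be the $i$th observation. Expand the likelihood ratio as
$$\prod_{i=1}^n\ell_u(O_i)=\sum_{S\subseteq\{1,\dots,n\}}\ \prod_{i\in S}\{\ell_u(O_i)-1\}.$$
Under $Q$, terms with different $S$ are orthogonal. Terms with $|S|>D$ are orthogonal to every statistic $F$ of degree at most $D$. Hence
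$$|E_uE_{P_u}F-E_QF|^2\le\operatorname{Var}_Q(F)\sum_{1\le j\le D}\binom njE\,\chi(u,u')^j.$$
By Lemma A.6 and (A.2), the event $\Lambda\le k/2$ contributes at most $e^{10/n}Ep^{\Lambda/50}-1=o(1)$ to the sum. For $D\le s\log p/(50\log n)$ and large $n$, its complement contributes at most
$$p^{-k/6}(Cn)^D\le p^{-s/12+s/25}=o(1).\qquad∎$$
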